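# CONSENSUS-BASED OPTIMIZATION WITH WEAK REPULSION: TRACKING A MOVING MINIMIZER WITH THREE PARTICLES IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that consensus-based optimization with repulsion (R-CBO) can track a moving minimizer with a number $N$ of particles that does not depend on the dimension $d$. The objective is a moving translate of a smooth strongly convex function plus a Lipschitz perturbation. The particles have small independent isotropic noise, and all weight is put on the best particle. If the convex part is quadratic, any $N\ge3$ works when the ratio of repulsion to attraction lies in $(1/(N-1),1)$. This holds for the Euler scheme with a small step and, for sufficiently regular objectives, in continuous time, where the interval is sharp if $N<d$. For a Brownian minimizer, the long-time mean-square error is $O(d^2)$. In discrete time this order is optimal among all algorithms that observe only which of $N$ points is best. In contrast, with the common componentwise noise of the original model, the mean-square error is unbounded whenever $N\le d$.

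*Key words and phrases.* Consensus-based optimization; online optimization; repulsion; tracking error.

## 1. Introduction

Consensus-based optimization (CBO) is a derivative-free method in which particles drift toward a weighted average of their positions [17]. For a fixed objective, there are convergence theorems for the mean-field limit and for large swarms [7, 11], and consensus theorems for finite swarms [12, 13]. When the objective moves, consensus becomes an obstacle, because a collapsed swarm cannot resume its search.

Bae, Ha, Kang, Min and Yoo [3] addressed this sinking problem by adding a repulsion of rate $\lambda_1$ to the attraction of rate $\lambda_0$. Their stated goal [3, (2.3)] is a cloud that keeps returning to a neighborhood of the moving minimizer. They prove this for two noiseless particles on a line, with $\lambda_1=\lambda_0$, a convex objective and a speed limit on the target. Their experiments involve many noisy particles, high dimension, and a nonconvex landscape carried by a Brownian motion.

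In this paper, we prove tracking in arbitrary dimension by a different mechanism, which operates in the window
$$\frac{\lambda_0}{N-1}<\lambda_1<\lambda_0. \tag{1.1}$$
The upper inequality makes the average loss dissipate. The lower inequality makes a small cloud on a slope expand again. The cloud therefore selects its own size without knowing the speed of the target, and no speed limit arises. For $N=2$, the two ends of (1.1) meet at the case studied in [3].

We keep the drift of [3]. We use the independent isotropic noise of [17] with small intensity, and we work at zero temperature $\beta=\infty$. The objective is a moving translate of a strongly convex function plus a Lipschitz perturbation. Our results are as follows.

- **Tracking** (Theorem 2.1). We prove almost sure recurrence to the target, and a mean-square bound for all times if the target does not rest. The dependence on $d$ is explicit. The window is (1.1) in continuous time with a quadratic convex part. Otherwise its upper end is lowered explicitly.
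- **Large finite $\beta$** (Corollary 2.5). For $d\ge4$ and generic initial data, the continuous-time mean-square bound holds at each time in the limit $\beta\to\infty$.
- **Sharpness** (Section 3). In continuous time the cloud sinks below the window, and it diverges above the window if $N<d$. A fixed finite $\beta$ allows sinking, and the common noise of [3] cannot follow a Brownian target if $N\le d$. In discrete time, our error for a Brownian target has the optimal order in $d$ among algorithms with the same feedback.

We know of no earlier tracking theorem for a finite CBO swarm with $d\ge2$. For CBO with average drift, [4] proves consensus, a static error estimate and a regret bound against constant portfolios. Non-vanishing noise is used for static objectives in [5, 10], and weights concentrated on the best particle are studied in [8].

Two ideas come from the theory of evolution strategies. One is a potential that penalizes an unsuitable step size [1, 15]. The other is that growth on linear functions is the condition for convergence [18]. These works concern static objectives. Approximate scaling laws for tracking by an evolution strategy are derived in [2].

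Section 2 contains the model, the main theorem and its proof. Section 3 treats sharpness, and Section 4 applies the results to the two online test problems of [3].

**Notation.** We write $[N]=\{1,\dots,N\}$ and $t^\pm=\max\{\pm t,0\}$, and $\xi$ denotes a standard normal variable. For $x^1,\dots,x^N\in\mathbb R^d$ and a target $x^*$, we set
$$\bar x=\frac1N\sum_i x^i,\qquad y^i=x^i-\bar x,\qquad D^2=\frac1N\sum_i|y^i|^2,\qquad \mathcal E=\max_i|x^i-x^*|.$$

## 2. R-CBO with weak repulsion

For an objective $L(t,x)$ and parameters $\lambda_0,\lambda_1,\beta>0$, define
$$\omega^i_t=\frac{e^{-\beta L(t,x^i_t)}}{\sum_j e^{-\beta L(t,x^j_t)}},\qquad M_t=\sum_i\omega^i_tx^i_t,\qquad b^i_t=\lambda_0(M_t-x^i_t)+\lambda_1N\omega^i_ty^i_t.$$
With $\odot$ denoting the componentwise product, the model of [3] is
$$dx^i_t=b^i_t\,dt+\sigma(M_t-x^i_t)\odot dW_t. \tag{2.1}$$
We study the same drift with independent isotropic noise,
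$$dx^i_t=b^i_t\,dt+\frac{\sigma}{\sqrt d}\,|M_t-x^i_t|\,dW^i_t, \tag{2.2}$$
together with its Euler scheme of step $h>0$,
$$x^i_{t+h}=x^i_t+hb^i_t+\frac{\sigma}{\sqrt d}\,|M_t-x^i_t|\,(W^i_{t+h}-W^i_t),\qquad t=0,h,2h,\dots \tag{2.3}$$
We refer to (2.2) as the case $h=0$.

The *leader* $k=k_t$ is the smallest index that minimizes $L(t,x_t^i)$. A *zero-temperature solution* is a solution with weights $\omega^i_t=\mathbf 1\{i=k_t\}$. For $h=0$ we mean a weak solution whose minimizing index is unique for almost every $t$. Proposition 2.4 constructs such solutions for $d\ge4$ and generic initial data. For $h>0$, existence is immediate.

Our framework is the following.

- $(\mathcal F1)$: The target is $x^*_t=z_t+\nu B_t$, where $z$ is deterministic and $v$-Lipschitz, and $\nu\ge0$. The processes $B,W^1,\dots,W^N$ are independent standard $d$-dimensional Brownian motions in a common filtration.

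- $(\mathcal F2)$: The objective is $L(t,x)=f(x-x^*_t)$, where $f=F+\phi$ has a global minimum at $0$. Here $F\in C^2$, $F(0)=0$, $\nabla F(0)=0$, and for some symmetric matrix $A$,
$$I\preceq A\preceq\nabla^2F\preceq\kappa A\preceq\Lambda I,\qquad \operatorname{Lip}(\phi)\le\ell\sqrt d.$$
If $h=0$, we also require that $f\in C^3$ has finitely many critical points, that $\|\nabla^2f\|\le\Lambda$, and that $\nu|\nabla\Delta f|\le\Lambda\sqrt d$.

- $(\mathcal F3)$: The rates satisfy
$$\gamma:=(N-1)\lambda_1-\lambda_0>0,\qquad \alpha_h:=\lambda_0(1-h\lambda_0)-\kappa\lambda_1\big(1+(N-1)h\lambda_1\big)>0.$$

For quadratic $F$ we may take $\kappa=1$, whatever its condition number. Then $(\mathcal F3)$ with $h=0$ is (1.1). In general, $(\mathcal F3)$ can be met whenever $N>1+\kappa$. We set
$$\varepsilon=d\,(v+\nu+\ell),\qquad \mathcal V_0=(\mathcal E_0+\varepsilon)^2\Big(1+\frac{\mathcal E_0+\varepsilon}{D_0}\Big)^{1/d}.$$

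**Theorem 2.1.** *Assume $(\mathcal F1)$–$(\mathcal F3)$. There is $\sigma_0>0$, depending only on $N,\lambda_0,\lambda_1,\kappa,\Lambda,h$, such that for $0<\sigma\le\sigma_0$ every zero-temperature solution with deterministic initial data and $D_0>0$ has the following properties. The constants $c,C>0$ depend only on these six parameters and on $\sigma$.*

(1) *Almost surely, $\liminf_{t\to\infty}\mathcal E_t\le C\varepsilon$.*

(2) *If $\varepsilon=0$, then $\mathbb E\,\mathcal E_t^2\le C\mathcal V_0e^{-ct/d}$ for all $t$.*

(3) *Suppose that $\varepsilon>0$ and that the target does not rest, in the sense that for some $\mu>0$,*
$$\mathbb P\big(|x^*_{t'+t}-x^*_{t'}|\le R\varepsilon\big)\le\mu R\sqrt{d/t}\qquad\forall\,t'\ge0,\ t>0,\ R\ge1. \tag{2.4}$$
*Then, with constants that also depend on $\mu$,*
$$\mathbb E\,\mathcal E_t^2\le C\big(\mathcal V_0e^{-ct/d}+\varepsilon^2\big)\qquad\text{for all }t. \tag{2.5}$$

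If $\nu>0$, then (2.4) holds with $\mu=2(v+\nu+\ell)/\nu$. Indeed, a ball of radius $u\sqrt d$ has standard Gaussian measure at most $\min\{1,(\sqrt e\,u)^d\}\le 2u$. For motion with constant velocity of size $v>0$ and $\nu=0$, (2.4) holds with $\mu=(v+\ell)/v$.

### 2.1. One-step estimates

A *step* has length $h$ if $h>0$, and length $1$ if $h=0$. In Sections 2.1–2.3, the indices $n$ and $j$ on processes count steps. Quantities without an index are taken at step $n$, the subscript $+$ refers to step $n+1$, and $\mathbb E_n$ is conditional expectation at step $n$.

We write $X=O(Y)$ if $(\mathbb E_n|X|^m)^{1/m}\le C_mY$ for every finite $m\ge1$. Constants never depend on $d,v,\nu,\ell$ or the current state.

Put $u^i=x^i-x^*$ and
$$H=\varepsilon^2+\frac1N\sum_iF(u^i),\qquad G=\frac1N\sum_if(u^i)-f(u^k)\ge0,\qquad S^2=\frac1N\sum_i|x^i-x^k|^2,$$
$$s=\sqrt{H/d},\qquad \delta=\varepsilon/\sqrt d\le s,\qquad g=\nabla F(\bar x-x^*).$$
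Thus $G$ is the advantage of the leader over the average particle. Note that $v\sqrt d$, $\nu\sqrt d$ and $\ell\sqrt d$ are at most $\delta$. From $\sum_iy^i=0$ and $(\mathcal F2)$, we obtain
$$\begin{gathered}|y^k|^2\le(N-1)D^2,\qquad D^2\le S^2\le ND^2,\qquad \mathcal E^2\le 2NH,\\ D^2+|\bar x-x^*|^2\le2H,\qquad 2(H-\varepsilon^2)-\Lambda D^2\le|g|^2\le2\Lambda H.\end{gathered} \tag{2.6}$$
Finally, let $(r_0,q)=(1-h\lambda_0,\,1+h\gamma)$ if $h>0$, and $(r_0,q)=(e^{-\lambda_0},e^\gamma)$ if $h=0$. In both cases $0<r_0<1<q$.

**Lemma 2.2.** *For small $\sigma$, the following estimates hold with constants independent of $\sigma$.*

(1) *$\max_i|x^i_+-x^i|=O(D)$ and $\sqrt{H_+}-\sqrt H=O(D+\delta)$. In particular, $H_+=O(H)$.*

(2) *$\log(D_+/D)=\log r+O(\sigma)$ for a random $r\in[r_0,q]$, and $\mathbb E_n(D/D_+)^{1/2}\le C$.*

(3) *There is $Z=O(1)$ with $\mathbb E_nZ=0$ such that*
$$G_+\ge q\,(G+\sigma sDZ)+O\big(D(D+\delta)\big).$$
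*If $|g|^2\ge H$, then for a constant $c_0>0$ and all $\rho\ge0$,*
$$\mathbb E_n(\rho+Z)^-\ge\mathbb E(\rho+c_0\xi)^--C\sigma. \tag{2.7}$$

(4) *$\mathbb E_nH_+\le H-c(G+D^2)+C\delta s$.*

*Proof.* When $h=0$, we let $t\in[0,1]$ denote the time within the step.

(1) The drift of each particle and the Hilbert–Schmidt norm of its diffusion matrix are at most $CD$. This gives the first estimate for $h>0$. For $h=0$, the Burkholder–Davis–Gundy and Gronwall inequalities give it uniformly in $t$. The target moves by $O(\delta)$, and $\sqrt F$ is Lipschitz because $|\nabla F|^2\le2\Lambda F$. The second estimate follows, again uniformly in $t$.

(2) Let $Y$ be the matrix with rows $y^i$, and let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$. For arbitrary weights, the drift of $Y$ is $\mathcal TY$, where
$$\mathcal T=-\lambda_0I+\lambda_1NP\operatorname{diag}(\omega)P\qquad\text{on }\mathbf 1^\perp. \tag{2.8}$$
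At zero temperature, this symmetric operator has eigenvalues $-\lambda_0$ and $\gamma$.

• Case A ($h>0$): Put $r=\|(I+h\mathcal T)Y\|/\|Y\|\in[r_0,q]$, using Frobenius norms. The noise adds a centered Gaussian matrix of norm $O(\sigma\|Y\|)$. Projecting onto $(I+h\mathcal T)Y$, we find
$$|1+\sigma'\xi|\le\frac{D_+}{rD}\le1+O(\sigma),\qquad 0\le\sigma'\le C\sigma.$$
Both claims follow, since $\log|1+\sigma'\xi|=O(\sigma')$ and $\mathbb E|1+\sigma'\xi|^{-1/2}\le C$.

• Case B ($h=0$): By Itô's formula, the drift of $\log D_t$ differs by at most $C\sigma^2$ from $\langle Y,\mathcal TY\rangle/\|Y\|^2\in[-\lambda_0,\gamma]$. Its quadratic variation grows at rate at most $C\sigma^2$. Both claims follow. We also obtain
$$\mathbb P_n\Big(\inf_{t\le1}D_t<\frac{r_0D}2\Big)\le C\sigma^2. \tag{2.9}$$

(3) By (1), the function $u\mapsto f(u)-g\cdot u$ has Lipschitz constant $O(D+\delta)$ on the convex hull of all values taken by the $u^i$ during the step.

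• Case A ($h>0$): Keep the index $k$ of the old leader. The preceding observation gives
$$G=-g\cdot y^k+O(D(D+\delta)),\qquad G_+\ge-g\cdot y^k_++O(D(D+\delta)).$$
The leader receives no noise, so
$$y^k_+=qy^k-\frac{\sigma}{N\sqrt d}\sum_i|x^k-x^i|(W^i_+-W^i).$$
This proves the inequality for $G_+$, with $Z$ conditionally Gaussian of variance $h|g|^2S^2/(q^2NHD^2)$. By (2.6) this variance is bounded. It is at least $h/(q^2N)$ if $|g|^2\ge H$, which gives (2.7).

• Case B ($h=0$): The process $G_t$ is the maximum of the Itô processes $G^l_t=\frac1N\sum_if(u^i_t)-f(u^l_t)$, $l\in[N]$. Approximate the maximum by the convex log-sum-exp function, and use that the leader is unique for almost every $t$. This shows that $dG_t-\sum_l\mathbf 1\{k_t=l\}\,dG^l_t$ is the differential of a nondecreasing process.

By Taylor's formula, up to errors bounded by $CD_t^2$,
$$\nabla f(u^i)\cdot b^i=\lambda_0\big(f(u^k)-f(u^i)\big)\quad(i\ne k),\qquad \nabla f(u^k)\cdot b^k=-\lambda_1NG_t.$$
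These terms contribute $(-\lambda_0-\lambda_1+\lambda_1N)G_t=\gamma G_t$ to the drift of $G^k$. The Itô correction from the particle noise is at most $CD_t^2$ in absolute value. By $(\mathcal F2)$, the target contributes a drift and a diffusion coefficient of size at most $C\delta D_t$.

In the remaining stochastic integrals, we replace $\nabla f(u^i_t)$ by the frozen vector $g$. This yields
$$G_t\ge e^{\gamma t}(G+\sigma sDZ_t)+O(D(D+\delta)),\qquad Z_t=\frac1{ND\sqrt H}\sum_i\int_0^te^{-\gamma t'}|M_{t'}-x^i_{t'}|\;g\cdot dW^i_{t'}. \tag{2.10}$$
Take $Z=Z_1$, which is $O(1)$ by (1) and (2.6).

If $|g|^2\ge H$, then (2.9) gives $\langle Z\rangle_1\ge c_0^2:=r_0^2/(4Nq^2)$ outside an event of probability $C\sigma^2$. Write $Z=w(\langle Z\rangle_1)$ with a Brownian motion $w$, and set $Z'=w(\max\{\langle Z\rangle_1,c_0^2\})$. Then $\mathbb E_n|Z-Z'|^2\le C\sigma^2$. Optional sampling and convexity give $\mathbb E_n(\rho+Z')^-\ge\mathbb E(\rho+c_0\xi)^-$, and (2.7) follows.

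(4) Write $E=H-\varepsilon^2$ and $|x|_A^2=x\cdot Ax$, and define $S_A\ge S$ using this norm. For $0<h<1/\lambda_0$, strong convexity gives
$$F\big(u^i+h\lambda_0(u^k-u^i)\big)\le(1-h\lambda_0)F(u^i)+h\lambda_0F(u^k)-\tfrac12h\lambda_0(1-h\lambda_0)|u^i-u^k|_A^2.$$
The upper Hessian bound gives
$$F(u^k+h\lambda_1Ny^k)\le F(u^k)+h\lambda_1N\,\nabla F(u^k)\cdot y^k+\tfrac\kappa2(h\lambda_1N)^2|y^k|_A^2,$$
$$\nabla F(u^k)\cdot y^k=\frac1N\sum_i\nabla F(u^k)\cdot(u^k-u^i)\le F(u^k)-E+\tfrac\kappa2S_A^2.$$
Since $|y^k|_A^2\le\frac{N-1}NS_A^2$, summation yields
$$\frac1N\sum_iF(u^i+hb^i)\le E-h(\lambda_0+\lambda_1)\big(E-F(u^k)\big)-\tfrac12h\alpha_hS_A^2. \tag{2.11}$$
Moreover, $E-F(u^k)\ge G-\delta S$.

• Case A ($h>0$): The particle noise and the motion of the target add at most
$$\tfrac12h\Lambda\sigma^2S^2+C\big(v\sqrt H+v^2+\nu^2d\big)\le\tfrac12h\Lambda\sigma^2S^2+C\delta s$$
to the expectation. Take $\Lambda\sigma^2\le\alpha_h/2$, and absorb the term $\delta S$ by Young's inequality.

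• Case B ($h=0$): Differentiate (2.11) at $h=0$. Itô's formula and the same estimates give
$$\mathbb E_nH_+\le H-c\int_0^1\mathbb E_n(G_t+D_t^2)\,dt+C\delta s.$$
By (2.9) and (2.10), we have $\mathbb E_nD_t^2\ge cD^2$ and $\mathbb E_nG_t\ge\big(G-C(D^2+\delta^2)\big)^+$. Keeping only a small multiple of the last bound proves the claim. □

### 2.2. Re-expansion of a sunk cloud

By Lemma 2.2, the advantage $G$ of a small cloud is multiplied by about $q$ in each step. This is the largest factor by which $D$ can grow. The noise keeps $G/(\sigma sD)$ away from zero. We now combine these two effects in a single measure of size.

Put $a=\frac18\log q$ and $a_1=\log(q/r_0)$, and let $C_Z$ be a bound for $\mathbb E_nZ^2$. Choose $\rho_1>1$, then $K\ge1$, and then $\rho_2\ge\rho_1$ so that
$$\frac{a_1C_Z}{(\rho_1-1)^2}\le a,\qquad \frac K2\,\mathbb E(\rho_1+c_0\xi)^-\ge a_1,\qquad \frac{9KC_Z}{\rho_2}\le a.$$
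These choices do not depend on $\sigma$. For $t\ge0$, define
$$\psi(t)=\log(\rho_2+t)+\frac{4K\rho_2t}{\rho_2+t}.$$
Direct computation gives
$$\begin{gathered}0\le\psi(t)-\log(1+t)\le C,\qquad 0<(1+t)\psi'(t)\le C,\qquad|\psi''|\le 9K/\rho_2,\\ \psi'\ge K\ \text{ on }[0,\rho_2],\qquad t\psi'(t)\ge1\ \text{ for }t\ge1.\end{gathered} \tag{2.12}$$

Since $D>0$ at every step, we may set
$$\rho=\frac{G}{\sigma sD},\qquad \Phi=\log\frac Ds+\psi(\rho),\qquad U=\Phi^-,\qquad \Psi=\frac Ds+\frac G{\sigma s^2}.$$
Then
$$\Psi\le e^\Phi\le C\Psi, \tag{2.13}$$
so $U$ measures how deeply the cloud has sunk. Let $U_*=2\log(1/\sigma)$ and $J=J_n=\max\{U_+-U,\,-U_*\}$.

**Lemma 2.3.** *For sufficiently small $\sigma>0$, the following assertions hold.*

(1) *$\mathbb E_ne^{|J|/4}\le C$, where $C$ may depend on $\sigma$.*

(2) *If $U\ge U_*$ and $\varepsilon\le\sigma^2\sqrt H$, then $\mathbb E_nJ\le-a$ and $\mathbb E_n[JH_+/H]\le-a$.*

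*Proof.* (1) Here constants may depend on $\sigma$. Since $s_+=O(s)$, we have $D/s\le O(1)(D/D_+)\Psi_+$. If $D<s$, Lemma 2.2 (3) also gives $G\le G_++O(sD)$. Thus, whether $D<s$ or $D\ge s$,
$$\min\{\Psi,1\}\le O(1)\,(1+D/D_+)\min\{\Psi_+,1\}.$$
By (2.13), it follows that $e^{U_+-U}\le O(1)(1+D/D_+)$. The claim follows from Lemma 2.2 (2) and the Cauchy–Schwarz inequality.

(2) Here constants do not depend on $\sigma$. The hypotheses and (2.13) give $D,\delta\le\sigma^2s$. Hence $|g|^2\ge H$ by (2.6), and both $s_+/s$ and $H_+/H$ equal $1+O(\sigma^2)$.

Put $\varrho=(\rho+Z)^+$. Since $G_+\ge0$, Lemma 2.2 (3) implies
$$\frac{G_+}{\sigma sD}\ge q\varrho+O(\sigma).$$
For fixed $G$, the function $\Phi$ decreases in $s$ and is Lipschitz in $(\log s,\log D)$. Also, $\psi$ is increasing and Lipschitz. Lemma 2.2 (2) therefore gives
$$\Phi_+-\Phi\ge\log r+\psi(q\varrho/r)-\psi(\rho)+O(\sigma).$$
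By $r_0\le r\le q$ and the last property in (2.12),
$$\log r+\psi(q\varrho/r)\ge\log q+\psi(\varrho)-a_1\mathbf 1\{\rho+Z<1\}.$$
We expand $\psi$ around $\rho$ and use $|\varrho-\rho|\le|Z|$. This gives $\Phi_+-\Phi\ge\Xi$, where
$$\Xi=8a+\psi'(\rho)(\varrho-\rho)-\frac{9K}{2\rho_2}Z^2-a_1\mathbf 1\{\rho+Z<1\}+O(\sigma).$$
Note that $\Xi=O(1)$ and $\mathbb E_n(\varrho-\rho)=\mathbb E_n(\rho+Z)^-\ge0$. The term with $Z^2$ costs at most $a$ in expectation. For the indicator, there are two cases.

• Case A ($\rho>\rho_1$): By Chebyshev's inequality, it costs at most $a$.

• Case B ($\rho\le\rho_1$): By (2.7) and the choice of $K$, we have $\psi'(\rho)\,\mathbb E_n(\rho+Z)^-\ge a_1$ for small $\sigma$. This covers its whole cost.

Hence $\mathbb E_n\Xi\ge5a$ for small $\sigma$. Since $U\ge U_*$,
$$J=\max\{\Phi-\Phi_+,\,-U_*\}\le-\Xi+\Xi^2/U_*.$$
As $\sigma\to0$, we have $U_*\to\infty$ and $H_+/H=1+O(\sigma^2)$. Both inequalities follow. □

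### 2.3. Proof of Theorem 2.1

Fix $\sigma$ as in Lemma 2.3. From now on, constants may depend on $\sigma$. By (2.13), $G+D^2\ge cs^2e^{-2U}$. Thus Lemma 2.2 (4) gives
$$\mathbb E_n\frac{H_+}H\le1-\frac cd\,e^{-2U}+\frac Cd\,\frac{\varepsilon}{\sqrt H}. \tag{2.14}$$

Let $p=\eta/d$ with $0<\eta\le1/16$, and define $V=He^{pU}$. Since $e^{U_0}\le1+s_0/D_0$, we have $V_0\le C\mathcal V_0$. Lemma 2.3 (1) and the inequality $e^x\le1+x+x^2e^{|x|}$ give
$$\mathbb E_n\frac{V_+}V\le\mathbb E_n\frac{H_+}H+p\,\mathbb E_n\Big[J\frac{H_+}H\Big]+Cp^2.$$
For a parameter $0<\theta\le\sigma^2$, we bound the right-hand side in three cases.

• Case A ($\varepsilon\le\theta\sqrt H$ and $U\ge U_*$): By Lemma 2.3 (2), it is at most $1+(C\theta-a\eta+C\eta^2)/d$.

• Case B ($\varepsilon\le\theta\sqrt H$ and $U<U_*$): By (2.14), it is at most $1+(C\theta-c\sigma^4+C\eta)/d$.

• Case C ($\varepsilon>\theta\sqrt H$): It is at most $1+C/d$.

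For each sufficiently small $\eta$, we can therefore choose $\theta$ so that
$$\mathbb E_nV_{n+1}\le\Big(1-\frac cd\Big)V_n+\frac Cd\,\varepsilon^2e^{pU_n}\,\mathbf 1\{\theta\sqrt{H_n}<\varepsilon\}. \tag{2.15}$$
We have $\mathcal E^2\le2NV$, and $H_t=O(H_n)$ within a step. It therefore suffices to work at the steps.

*Assertions (1) and (2).* If $\varepsilon=0$, iteration of (2.15) proves (2), and Fatou's lemma gives (1).

If $\varepsilon>0$, fix $n$ and let $T$ be the first step $j\ge n$ with $\theta\sqrt{H_j}<\varepsilon$. Since $V\ge\varepsilon^2$, (2.15) gives
$$\mathbb P_n(T>j)\le\varepsilon^{-2}V_n(1-c/d)^{j-n}.$$
Thus $T<\infty$ almost surely for every $n$, which proves (1).

*Assertion (3).* We claim that, for sufficiently small $\eta$,
$$\mathbb E\,e^{pU_n}\le C\big(1+e^{pU_0}e^{-cn/d}\big). \tag{2.16}$$
Inserting this into (2.15), and using $\varepsilon^2e^{pU_0}\le V_0$, proves (2.5).

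To prove (2.16), consider a block of steps $n\le j<n+m$, where $m=m_0d$ and $m_0\ge U_*$ is a large integer. Let $T$ now be the first $j\ge n$ with $U_j<m$. With sums taken over the block, set
$$\Sigma=\frac1m\sum_j\big(J_j\mathbf 1\{j<T\}-a\mathbf 1\{j\ge T\}\big),\qquad \Sigma^*=\frac1m\sum_j|J_j|.$$
Then $|\Sigma|\le\Sigma^*+a$, and Jensen's inequality gives $\mathbb E_ne^{\Sigma^*/4}\le C$. Distinguishing whether or not $T$ lies in the block, we obtain
$$U_{n+m}\le\max\{U_n+m\Sigma,\ m+m\Sigma^*\}. \tag{2.17}$$

Call a step $j$ of the block *bad* if $j<T$ and $\sigma^2\sqrt{H_j}<\varepsilon$. Let $\mathcal N$ be the number of bad steps. Lemma 2.3 gives
$$\mathbb E_n\Sigma\le-a+C\,\mathbb E_n\mathcal N/m.$$

To bound $\mathcal N$, condition on the past up to the first bad step $T_0$. By (2.14), the expectation of $\sqrt H$ increases by at most $C\varepsilon/d$ per step. It therefore stays below $Cm\varepsilon$ in the rest of the block. Before $T$, we have $D_j\le e^{-m}\sqrt{H_j}$. By Lemma 2.2 (1), the total distance traveled by $\bar x$ from $T_0$ to $\min\{T,n+m\}$, summed over steps, exceeds $\varepsilon$ with probability at most $Cm^2e^{-m}$.

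Outside this event, (2.6) shows that every bad step satisfies $|x^*_j-x^*_{T_0}|\le(1+2\sqrt2\,\sigma^{-2})\varepsilon$. By $(\mathcal F1)$, the bound (2.4) also holds conditionally at $T_0$. Hence
$$\frac{\mathbb E_n\mathcal N}m\le Cm^2e^{-m}+\frac1m\Big(1+C\sum_{j=1}^m\sqrt{d/j}\Big)\le\frac C{\sqrt{m_0}}.$$

Fix $m_0$ so large that $\mathbb E_n\Sigma\le-a/2$. For small $\eta$, we then have $\mathbb E_ne^{\eta m_0\Sigma}\le1-c$, and (2.17) yields
$$\mathbb E_ne^{pU_{n+m}}\le(1-c)e^{pU_n}+C.$$
Iterate this over blocks, and use $U_j\le U_n+m\Sigma^*$ inside a block. This proves (2.16) and the theorem. □

### 2.4. The low-temperature limit

We now connect zero-temperature solutions with the Gibbs weights. As in the analysis of particle swarm optimization in [6], the main point is to exclude ties. Our noise vanishes at the leader, so we must first exclude collisions.

**Proposition 2.4.** *Let $h=0$, $N\ge3$, $d\ge4$ and $\sigma>0$, and assume $(\mathcal F1)$–$(\mathcal F2)$. Fix initial data such that $y^i_0$ and $y^j_0$ are linearly independent for all $i\ne j$. Then the laws of the solutions of (2.2), indexed by $\beta$, are tight. Every limit point as $\beta\to\infty$ is the law of a zero-temperature solution.*

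*Proof.* In this proof, constants may depend on $d$ but not on $\beta$. The coefficients are locally Lipschitz, and they grow linearly, uniformly in $\beta$. So solutions exist, and all their moments are bounded uniformly in $\beta$ on bounded time intervals.

• Step A (no collisions): Fix $i\ne j$, and let $w$ be the mean of the other $N-2$ particles. Let $\mathcal A$ be the area of the triangle $x^i,x^j,w$, and let $\zeta$ be its height at $w$. The point $\bar x$ is a fixed convex combination of the vertices, so $\mathcal A_0>0$.

The three vertices have independent isotropic noises. The squared amplitude at $w$ is
$$\varsigma^2=\frac{\sigma^2}{d(N-2)^2}\sum_{l\ne i,j}|x^l-M|^2.$$
The drift of each vertex is the common translation $\lambda_0(M-w)$ plus a combination of the edges with bounded coefficients. These terms change $\log\mathcal A$ at a bounded rate. The vertex $w$ has the additional drift $\frac{\lambda_1N}{N-2}\sum_{l\ne i,j}\omega^l(x^l-w)$. Its norm is at most $C\varsigma$, because $\sum_{l\ne i,j}|x^l-w|^2\le\sum_{l\ne i,j}|x^l-M|^2$.

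As a function of one vertex, $\mathcal A$ is a multiple of the distance to a line. In $\mathbb R^{d-1}$ with $d\ge4$, we have $\Delta|u|^{-1/2}\le-\frac14|u|^{-5/2}$. Hence the drift of $\mathcal A^{-1/2}$ is at most
$$\mathcal A^{-1/2}\Big(C+C\frac\varsigma\zeta-\frac{\varsigma^2}{8\zeta^2}\Big)\le C\mathcal A^{-1/2}.$$
Stopping when $\mathcal A$ reaches a level $\eta>0$, we get $\mathbb P(\inf_{t\le T}\mathcal A_t\le\eta)\le C_T\sqrt\eta$.

• Step B (limit): Put $Q^i_t=\frac{\sigma^2}d\int_0^t|M-x^i|^2\,dt'$. By the moment bounds, the processes $(x^i,\int b^i,Q^i,B)_{i\in[N]}$ are jointly tight. Along a subsequence, we may assume that they converge almost surely and locally uniformly.

The martingale and covariation identities pass to the limit. Thus the limiting $x^i$ are semimartingales whose martingale parts have covariation $Q^iI$ and are orthogonal to each other and to $B$. The $Q^i$ are locally Lipschitz. By Step A, for almost every $t$,
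$$\dot Q^i+\dot Q^j\ge\frac{\sigma^2}{2d}|x^i-x^j|^2>0.$$

• Step C (no ties): By the occupation times formula, the quadratic variation of a real continuous semimartingale does not charge the times at which it lies in a given finite set. Applied to one coordinate of $u^i$, this shows that $\nabla f(u^i)\ne0$ for $dQ^i$-almost every $t$.

Now apply the same fact to $f(u^i)-f(u^j)$. Its quadratic variation dominates $|\nabla f(u^i)|^2dQ^i+|\nabla f(u^j)|^2dQ^j$. So the set of ties is null for $dQ^i+dQ^j$, and hence for Lebesgue measure.

It follows that the Gibbs weights converge to $\mathbf 1\{i=k_t\}$ for almost every $t$. Dominated convergence identifies the limiting drifts and the $Q^i$. The martingale representation theorem [14, Theorem 3.4.2] then supplies the $W^i$ on an extension of the probability space. □

Uniform integrability now transfers the mean-square bounds to large finite $\beta$.

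**Corollary 2.5.** *Under the assumptions of Proposition 2.4 and of Theorem 2.1 (2) or (3), the solutions of (2.2) with Gibbs weights satisfy*
$$\limsup_{\beta\to\infty}\mathbb E\,\mathcal E_t^2\le C\big(\mathcal V_0e^{-ct/d}+\varepsilon^2\big)\qquad\forall\,t\ge0,$$
*with the constants of Theorem 2.1.*

## 3. Sharpness

We examine in turn the window and the temperature, the form of the noise, and the order of the error. Initial data are deterministic, and $N\ge2$.

### 3.1. Sinking and divergence

**Proposition 3.1.** *Consider a solution of (2.2). In (1) and (2), the objective and $\beta\in(0,\infty]$ are arbitrary.*

(1) *If $(N-1)(\lambda_1+\sigma^2/2)<\lambda_0$, then the particles converge almost surely to a common point, and $\mathbb E\sup_t|\bar x_t-\bar x_0|\le CD_0$.*

(2) *If $\lambda_1>\lambda_0$, $N<d$, and the initial points are affinely independent, then almost surely*
$$\liminf_{t\to\infty}t^{-1}\log D_t\ge\lambda_1-\lambda_0.$$

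(3) *Let $\beta<\infty$ and $\lambda_1+\sigma^2/2<\lambda_0$, and let $L$ be time-independent and locally Lipschitz. Fix any $\bar x_0$. As $D_0\to0$, the probability that the particles converge to a common point within distance $1$ of $\bar x_0$ tends to one.*

*Proof.* (1) Put $D_\omega^2=\sum_i\omega^i|y^i|^2$. The drift of $D^2$ is
$$-2\lambda_0D^2+2\lambda_1D_\omega^2+\sigma^2\frac{N-1}N\big(D^2+|M-\bar x|^2\big). \tag{3.1}$$
Since $|M-\bar x|^2\le D_\omega^2\le(N-1)D^2$, the process $e^{ct}D_t^2$ is a supermartingale for some $c>0$. The coefficients in the equation for $\bar x$ are bounded by $CD$, and both claims follow.

(2) Let $\mathrm{Vol}$ be the $(N-1)$-dimensional volume of the simplex spanned by the particles. By Liouville's formula and (2.8), the drift changes $\log\mathrm{Vol}$ at the rate
$$\operatorname{tr}\mathcal T=(N-1)(\lambda_1-\lambda_0),$$
whatever the weights are.

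As a function of one particle, $\mathrm{Vol}$ is a multiple of the distance to an affine subspace of codimension $d-N+2\ge3$. Thus $1/\mathrm{Vol}$ is superharmonic in each particle. The noises are independent, so $e^{(N-1)(\lambda_1-\lambda_0)t}/\mathrm{Vol}_t$ is a positive local supermartingale. It is therefore almost surely bounded. Now use $\mathrm{Vol}\le CD^{N-1}$.

(3) Given $\eta>0$, choose $D_*$ such that $|N\omega^i-1|\le\eta$ whenever $D\le D_*$ and $|\bar x-\bar x_0|\le1$. In this region, $D_\omega^2\le(1+\eta)D^2$ and $|M-\bar x|\le\eta D$. For small $\eta$, (3.1) is then at most $-cD^2$. The argument of (1), stopped on leaving the region, bounds the exit probability by $D_0^2/D_*^2+CD_0$. It also gives convergence when no exit occurs. □

Thus neither end of (1.1) can be moved when $N<d$. We do not treat the endpoints themselves. By (3), Theorem 2.1 (1) is false for a fixed finite $\beta$.

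### 3.2. Common componentwise noise

**Proposition 3.2.** *Let $N\le d$ and $\sigma>0$, and let the target be as in $(\mathcal F1)$ with $\nu>0$. For every objective and all $\lambda_0,\lambda_1,\beta$, a solution of (2.1) satisfies $\sup_t\mathbb E\,\mathcal E_t^2=\infty$.*

*Proof.* The columns $Y^l\in\mathbf 1^\perp$ of $Y$ solve $dY^l=\mathcal TY^l\,dt-\sigma Y^l\,dW^l$, where $W^l$ now denotes a coordinate of $W$. Hence all the vectors $e^{\sigma W^l_t+\sigma^2t/2}Y^l_t$ solve the same linear differential equation.

Since $d>N-1$, one initial column, say the first, is a linear combination of the others, with coefficients $c_l$. For all $t$, it follows that
$$Y^1_t=\sum_{l\ge2}c_l\,e^{\sigma(W^l_t-W^1_t)}\,Y^l_t.$$

Let $\Omega_t$ be the event that $W^1-W^l\ge\sqrt t$ throughout $[t,2t]$ for all $l\ge2$. By scaling, its probability is a positive constant. On $\Omega_t$, the first coordinate $m$ of $M-\bar x$ satisfies $|m|\le CDe^{-\sigma\sqrt t}$ throughout $[t,2t]$. The increment of the first coordinate of $\bar x$ over this interval is
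$$\int_t^{2t}m\,\big((\lambda_0+\lambda_1)\,dt'+\sigma\,dW^1\big).$$

Suppose that $\sup_t\mathbb E\,\mathcal E_t^2<\infty$, so that $\mathbb ED_t^2$ is bounded. On $\Omega_t$, the integral agrees with the one in which $m$ is truncated at $\pm CDe^{-\sigma\sqrt t}$. The latter tends to zero in $L^2$. The corresponding increment of the target tends to infinity in absolute value, in probability. This contradicts the boundedness of $\mathcal E_t$ and $\mathcal E_{2t}$ in $L^2$. □

### 3.3. Optimality of the tracking error

Consider any algorithm that queries $N$ points at each time $nh$ and learns only the index of the best one. It may know $f$, $z$ and $\nu$, and it may use unlimited memory and private randomness. The zero-temperature scheme (2.3) belongs to this class. The next proof is the entropy-power argument used for control under a limited data rate [16].

**Proposition 3.3.** *Let $h>0$, and assume $(\mathcal F1)$ with $\nu>0$. Any estimate $\hat x_n$ formed by such an algorithm from the answers before time $nh$ satisfies*
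$$\liminf_{n\to\infty}\mathbb E|\hat x_n-x^*_{nh}|^2\ge\frac{h\nu^2d^2}{2\log N}.$$

*Proof.* Let $\mathcal I_n$ be generated by these answers and the private randomness. For $n\ge1$, put
$$P_n=\frac1{2\pi e}\exp\Big(\frac2d\operatorname{Ent}(x^*_{nh}\mid\mathcal I_n)\Big),$$
where $\operatorname{Ent}$ is differential entropy. Gaussian laws maximize entropy at a given second moment, so $\mathbb E|\hat x_n-x^*_{nh}|^2\ge dP_n$.

One more answer lowers the conditional entropy by at most $\log N$. By the entropy power inequality [9], adding an independent Gaussian vector of covariance $h\nu^2I$ raises the entropy power by at least $h\nu^2$. The conditional version follows from Jensen's inequality. Thus
$$P_{n+1}\ge N^{-2/d}P_n+h\nu^2.$$
Iterate this, and use $1-N^{-2/d}\le(2\log N)/d$. □

## 4. Application to online optimization

The two online test problems of [3, Section 3.2] are
$$\frac1d\sum_{l=1}^d(x^l-B^l_t)^2\qquad\text{and}\qquad\frac1d\sum_{l=1}^d\Big[(x^l-B^l_t)^2+10-10\cos\big(2\pi(x^l-B^l_t)\big)\Big],$$
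where the superscripts denote coordinates.

Multiplication by $d$ does not change the leader. After it, both problems satisfy $(\mathcal F1)$–$(\mathcal F2)$ with $F(u)=|u|^2$, $\kappa=1$, $\Lambda=80\pi^3$, $\ell=20\pi$, $v=0$ and $\nu=1$. None of these numbers depends on $d$. Theorem 2.1 and Proposition 3.3 therefore give the following.

**Corollary 4.1.** *Let $h>0$, assume $(\mathcal F3)$ with $\kappa=1$, and let $0<\sigma\le\sigma_0$. For either test problem, every $d\ge1$, and all deterministic initial data with $D_0>0$, the zero-temperature scheme (2.3) satisfies*
$$\frac{hd^2}{2\log N}\le\liminf_{n\to\infty}\mathbb E\,\mathcal E_{nh}^2\le\limsup_{n\to\infty}\mathbb E\,\mathcal E_{nh}^2\le Cd^2,$$
*where $\sigma_0$ and $C$ do not depend on $d$.*

For example, $N=3$, $\lambda_0=1$, $\lambda_1=0.7$ and $h=0.1$ satisfy $(\mathcal F3)$.

For the moving Rastrigin function, the corollary does not place the particles in the central well. In high dimension, the lower bound shows that no algorithm with this feedback achieves that accuracy in mean square. For a nonconvex landscape at rest, Theorem 2.1 gives only the accuracy $Cd\ell$, and it does not exclude convergence to a local minimum.
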